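\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\BIC}{\mathrm{BIC}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\begin{document}

\begin{center}
{\LARGE\bf The dimension limit of BIC for M-estimation\\[2mm] in the linear model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\hrulefill

\noindent{\bf Abstract}\ \ We determine how many candidate covariates the criterion $n\ln(\text{mean loss})+(\text{model size})\ln n$ can handle. The loss is convex, has minimum zero, and has a score whose increments grow at most linearly. We assume a fixed true model, polynomially many well-conditioned sub-Gaussian covariates, candidate models of size at most $n^{1-c}$, and independent errors satisfying moment and smoothness conditions. Subset selection is then consistent if and only if $p_n=o(n^{\kappa}\sqrt{\ln n})$, where $\kappa$ is an explicit functional of the loss and the error law. Over symmetric unimodal errors, the worst-case exponent is exactly $1/2$ for least absolute deviation and $\sqrt3/4$ for Huber's loss. No loss achieves more than $4-2\sqrt3\approx0.536$, and up to a factor the only even loss that attains this value is $|t|^{(1+\sqrt3)/2}$. For two Gaussian examples we also give dimension limits for the BIC-tuned one-step penalized M-estimator of Wang and Zhu.

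\medskip\noindent{\bf Keywords:} M-estimation; High-dimensionality; Variable selection; BIC; Minimax loss

\noindent{\it AMS Classification}: 62J05, 62F35, 62F12.

\noindent\hrulefill

\section*{\normalsize\bf 1\quad Introduction}

Consider the linear model $y_i=x_i^T\beta_0+\varepsilon_i$, $1\le i\le n$, with $p=p_n$ covariates of which only a few matter. Given a convex loss $\rho$, put
\[L(\beta)=\frac1n\sum_{i=1}^n\rho(y_i-x_i^T\beta).\]
The usual choices are Huber's loss \cite{Huber}, the quantile loss $\alpha t^++(1-\alpha)(-t)^+$, and $|t|^q$ with $1\le q\le2$. The last family runs from least absolute deviation (LAD) to least squares.

Wang and Zhu \cite{WZ} combine such a loss with the local linear approximation of Zou and Li \cite{ZL}. Starting from an unpenalized minimizer $\tilde\beta$ of $L$, they compute
\[\hat\beta_\lambda\in\arg\min_\beta\Big\{L(\beta)+\sum_{j=1}^{p}p'_\lambda(|\tilde\beta_j|)|\beta_j|\Big\}.\tag{1.1}\]
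They emphasize the dimension condition $p_n=O(n^{1/2})$, which is the same for every loss. Their simulations lie at the edge of this range, with $\lambda$ chosen to minimize
\[\BIC(\lambda)=n\ln L(\hat\beta_\lambda)+DF_\lambda\ln n,\tag{1.2}\]
where $DF_\lambda$ denotes the degrees of freedom. On unpenalized fits, (1.2) is the case $\ell_n=\ln n$ of the subset criterion
\[\IC(A)=n\ln L_A+\ell_n|A|,\qquad L_A=\min\{L(\beta):\supp\beta\subset A\}.\tag{1.3}\]
We ask how far the exponent $1/2$ can be raised when this criterion chooses the model, and which loss raises it most.

For fixed $p$, Machado (1993) \cite{Machado} proved consistency of Schwarz-type criteria for M-estimators, and Wang, Li and Tsai (2007) \cite{WLT} treated the tuning of SCAD. For least squares with growing $p$, the penalty level $2\ln p$ and the boundary $p\approx\sqrt n$ for BIC are familiar from Foster and George (1994) \cite{FG} and Chen and Chen (2008) \cite{CC}. Wang, Li and Leng (2009) \cite{WLL}, Fan and Tang (2013) \cite{FT} and Wang, Kim and Li (2013) \cite{WKL} obtained consistent tuning by putting an extra diverging factor in the penalty. The closest results for robust losses are those of Lee, Noh and Park (2014) \cite{LNP}, who treat the quantile loss with $\ell_n/\ln n\to\infty$, and Kim and Jeon (2016) \cite{KJ}, whose class includes the Huber and quantile losses. Both give sufficient conditions. We know of no exact threshold for these losses, and of no comparison between losses by the dimension they tolerate.

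We work with a fixed true model, sub-Gaussian covariates and independent errors, under conditions $(B_1)$--$(B_4)$ below. First we find the limiting probability that (1.3) selects the true model. It depends on the loss and the errors through one number $\kappa$, and it does not depend on the design. Next we solve the minimax problem for $\kappa$ over symmetric unimodal errors. The exponent $1/2$ is the best possible for a loss with bounded score. An unbounded score can raise it to $4-2\sqrt3$, and no further. Finally we give two Gaussian examples for the estimator (1.1). One of them contains the simulation models of \cite{WZ}.

\section*{\normalsize\bf 2\quad Main results}

The support of $\beta_0$ is $A_0=\{1,\dots,k\}$. Subscripts $(1)$ and $(2)$ refer to $A_0$ and its complement, and matrices are partitioned accordingly. Let $\hat A$ be any minimizer of $\IC(A)$ over $|A|\le K_n$. In the following assumptions, $c_0\in(0,1)$, $C_0$ and $\tau_1,\tau_2,\tau_3$ are positive constants.

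\medskip\noindent$(B_1)$ The loss $\rho$ is convex, $\rho(0)=0$, and $\rho(t)>0$ for $t\ne0$. A subgradient $\varphi$ of $\rho$ satisfies $|\varphi(s)-\varphi(t)|\le C_0(1+|s-t|)$.

\noindent$(B_2)$ The errors are i.i.d.\ with a fixed law $F$. We have $E\rho(\varepsilon)^{1+c_0}+E|\varphi(\varepsilon)|^{2+c_0}<\infty$ and $\sigma^2=E\varphi^2(\varepsilon)>0$. For some $\gamma>0$,
\[G(t):=E\varphi(\varepsilon+t)=\gamma t+O(|t|^{1+c_0})\quad\text{for $t$ in a neighbourhood of }0.\]

\noindent$(B_3)$ The $x_i$ are i.i.d., centered and independent of the errors. Their covariance $\Sigma$ has eigenvalues in $[\tau_1,\tau_2]$, and $E\exp(u^Tx_i)\le\exp(\tau_3\|u\|^2)$ for all $u$.

\noindent$(B_4)$ The number $k\ge1$ and the vector $\beta_{0(1)}$ are fixed, $\ln p_n=O(\ln n)$, and $k<K_n\le\min(p_n,n^{1-c_0})$.

\medskip
All the losses of Section 1 satisfy $(B_1)$. The normalization $\rho(0)=0$ matters, because adding a constant to $\rho$ acts like a change of $\ell_n$. Condition $(B_2)$ is a quantitative form of condition $(A_2)$ in \cite{WZ}, with a moment of the loss added. Condition $(B_4)$ permits $p_n\gg n$, and it permits a search over all subsets when $p_n\le n^{1-c_0}$. Define
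\[m=E\rho(\varepsilon),\qquad \kappa=\kappa(\rho,F)=\frac{\gamma m}{\sigma^2},\qquad \mu_n=\frac{p_ne^{-\kappa\ell_n}}{\sqrt{\pi\kappa\ell_n}}.\]

\head{Theorem 2.1 (The exact threshold)} Assume $(B_1)$--$(B_4)$ and $\ell_n\asymp\ln n$. Then
\[P(\hat A=A_0)-e^{-\mu_n}\longrightarrow0 .\]
In particular, BIC $(\ell_n=\ln n)$ is consistent if and only if $p_n=o(n^\kappa\sqrt{\ln n})$. Its success probability tends to zero if $p_n/(n^\kappa\sqrt{\ln n})\to\infty$.

\head{Remark 2.1} Least squares has $\kappa=1/2$ for every $F$. LAD has $\kappa=2F'(0)E|\varepsilon|$, which is $2/\pi$ for normal errors. The customary Schwarz criterion for median regression uses $\ell_n=\frac12\ln n$. With normal errors it therefore fails beyond $p_n\asymp n^{1/\pi}\sqrt{\ln n}$.

\medskip
Since $F$ is unknown, the relevant quantity is the worst case. Let $\mathcal S$ be the class of laws that satisfy $(B_2)$ and have a density symmetric about some point. Let $\mathcal U\subset\mathcal S$ consist of those whose density is also unimodal. Put
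\[\kappa_{\mathcal S}(\rho)=\inf_{F\in\mathcal S}\kappa(\rho,F),\qquad\kappa_{\mathcal U}(\rho)=\inf_{F\in\mathcal U}\kappa(\rho,F).\]
If $p_n\asymp n^\nu$, Theorem 2.1 says that BIC is consistent for every $F\in\mathcal U$ exactly when $\nu\le\kappa_{\mathcal U}(\rho)$. The same holds for $\mathcal S$.

\head{Theorem 2.2 (The best possible loss)} Let $\rho$ satisfy $(B_1)$.

(1) $\kappa_{\mathcal U}(\rho)\le4-2\sqrt3$. Equality holds for $\rho(t)=|t|^{q_*}$ with $q_*=(1+\sqrt3)/2$. Among even losses, it holds only for positive multiples of this one.

(2) If $\varphi$ is bounded, then $\kappa_{\mathcal U}(\rho)\le1/2$.

(3) If $\rho$ is even, then $\kappa_{\mathcal S}(\rho)\le1/2$, with equality exactly for positive multiples of $t^2$.

\noindent These upper bounds already hold over infinitely differentiable densities with compact support.

\head{Theorem 2.3 (The standard losses)}

(1) For $\rho(t)=|t|^q$ with $1\le q\le2$, $\kappa_{\mathcal U}=(2q-1)/\{q(q+1)\}$.

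(2) For Huber's loss with any fixed cutoff, $\kappa_{\mathcal U}=\sqrt3/4$.

(3) For the quantile loss, put $\alpha_0=\min(\alpha,1-\alpha)$. Then $\kappa_{\mathcal U}=\alpha_0/\{2(1-\alpha_0)\}$. Over all unimodal densities satisfying $(B_2)$, symmetric or not, the infimum of $\kappa$ is $\alpha_0/2$.

\head{Remark 2.2} For BIC with symmetric unimodal errors, the exponent $1/2$ of \cite{WZ} is thus exact for LAD and least squares, and the endpoint $p_n\asymp n^{1/2}$ is allowed. It is too large for Huber's loss and for every quantile other than the median. Without unimodality, least squares is the only even loss that reaches it.

\head{Remark 2.3} These limits belong to the level $\ell_n=\ln n$, and the theorems say exactly how much heavier a penalty must be to pass them. Let $p_n\asymp n^\nu$ with $\nu>0$, and let $\ell_n=\Theta\ln p_n$. Then (1.3) is consistent for every $F\in\mathcal U$ if and only if $\Theta\ge1/\kappa_{\mathcal U}(\rho)$. The smallest such constant is $2$ for LAD and $4/\sqrt3$ for Huber's loss, and no loss does with less than $1+\sqrt3/2$. For quantile regression with arbitrary unimodal errors it is $2/\alpha_0$. In our setting this sharp constant replaces the diverging factor of \cite{LNP}.

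\medskip
We now return to (1.1). If $L$ has several minimizers, $\tilde\beta$ is their centroid. Write $D=n^{-1}\sum x_ix_i^T$ and $A=\supp\hat\beta_\lambda$. The generalized degrees of freedom of Fan and Li \cite{FL}, which \cite{WZ} adopts, are
\[DF_\lambda=\operatorname{tr}\{(D_{AA}+\operatorname{diag}(d_j)_{j\in A})^{-1}D_{AA}\},\qquad d_j=p'_\lambda(|\hat\beta_{\lambda j}|)/|\hat\beta_{\lambda j}|.\tag{2.1}\]
This equals $|A|$ when all $d_j$ vanish.

\head{Theorem 2.4 (The one-step penalized estimator)} Assume $(B_1)$--$(B_4)$ with $K_n=p_n$ and $\ell_n=\ln n$. Let the $x_i$ be Gaussian with $\Sigma_{ij}=\zeta^{|i-j|}$ for a fixed $|\zeta|<1$.

(1) Let $\Sigma=I$, $p'_\lambda(t)=1\{t<\lambda\}$ (a capped $\ell_1$ penalty) and $DF_\lambda=|\supp\hat\beta_\lambda|$. If $\hat\lambda$ minimizes (1.2), then $P(\supp\hat\beta_{\hat\lambda}=A_0)-e^{-\mu_n}\to0$.

(2) Let $p'_\lambda(t)=\min\{\lambda,(a\lambda-t)^+/(a-1)\}$ with $a>2$ (SCAD), let $DF_\lambda$ be given by (2.1), and suppose $\gamma<1$. If
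\[\liminf_{n\to\infty}\frac{\ln p_n}{\ln n}>\kappa_a:=\frac{a\kappa}{2\{1+(a-1)\gamma\}},\]
then with probability tending to one
\[\inf_{\lambda>0}\BIC(\lambda)<\inf\{\BIC(\lambda):\supp\hat\beta_\lambda=A_0\}.\]

\head{Remark 2.4} When $DF_\lambda$ counts the nonzero coefficients, $\BIC(\lambda)\ge\IC(\supp\hat\beta_\lambda)$. Below the threshold of Theorem 2.1, tuning is therefore consistent for any penalty whose path contains the oracle fit with probability tending to one. Part (1) shows that this guarantee cannot be improved for general penalties. We do not claim that it is sharp for each penalty.

We make no use of Theorems 2.2 and 2.3 of \cite{WZ}. They assume $\lambda_{\min}(D)>\lambda_{\max}(D_{22})$, which is impossible because $D_{22}$ is a principal submatrix of $D$.

\section*{\normalsize\bf 3\quad Proofs of main results}

The positive constants $c,C$ do not depend on $n$ and may change from line to line. We write ``w.h.p.'' for ``with probability tending to one''. Put
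\[S=\frac1n\sum_i\varphi(\varepsilon_i)x_i,\qquad\hat\sigma^2=\frac1n\sum_i\varphi^2(\varepsilon_i),\qquad\omega_i=\frac{\varphi(\varepsilon_i)}{\sqrt n\,\hat\sigma},\qquad r_s=\sqrt{\frac sn}\,\ln n .\]
By $(B_2)$ and the Marcinkiewicz--Zygmund law of large numbers, w.h.p.
\[|L(\beta_0)-m|+|\hat\sigma^2-\sigma^2|\le n^{-c},\qquad\sum_i|\omega_i|^{2+c_0}\le Cn^{-c_0/2}.\tag{3.1}\]
Given the errors, $S$ is sub-Gaussian, so w.h.p.\ $\|S\|_\infty\le C\sqrt{\ln n/n}$.

The first lemma is the usual quadratic approximation of a convex criterion (compare \cite{BRW}), made uniform over submodels.

\head{Lemma 3.1} W.h.p.\ the following hold for every $J$ with $1\le s=|J|\le K_n+k$ and every $\delta$ supported in $J$.

(i) If $\|\delta\|\le2r_s$, then $|L(\beta_0+\delta)-L(\beta_0)+S^T\delta-\frac\gamma2\delta^T\Sigma\delta|\le n^{-c}s/n$.

(ii) If $\|\delta\|\ge r_s$, then $L(\beta_0+\delta)-L(\beta_0)\ge cr_s^2$.

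(iii) If $\|\delta\|\le r_s$ and $-g\in\partial L(\beta_0+\delta)$, then $\|(g-S+\gamma\Sigma\delta)_J\|\le n^{-c}\sqrt{s/n}$.

\head{Proof.} By $(B_1)$ and $(B_2)$, $|G(t)|\le C|t|$ and $|G(t)-\gamma t|\le C|t|^{1+c_0}$ for all real $t$. Fix $\delta$ with $\|\delta\|\le r:=2r_s$, and set
\[T=x^T\delta,\qquad\Delta=\varphi(\varepsilon-T)-\varphi(\varepsilon),\qquad Y=\rho(\varepsilon-T)-\rho(\varepsilon)+T\varphi(\varepsilon).\]
Convexity gives $0\le Y\le|T\Delta|$. Monotonicity of $\varphi$ gives $E(|\Delta|\mid x)=|G(-T)|\le C|T|$, and $|\Delta|\le C(1+|T|)$ by $(B_1)$. Hence for integers $l\ge2$,
\[EY^l\le C^lE\{|T|^{l+1}(1+|T|)^{l-1}\}\le C^l\,l!\,r^{l+1}.\]
By Bernstein's inequality, the sample mean $\bar Y=L(\beta_0+\delta)-L(\beta_0)+S^T\delta$ is within $Cr^{5/2}$ of $EY$ except with probability $2e^{-nr^2}=2e^{-4s\ln^2n}$. Also
\[EY=E\int_0^{-T}G(t)\,dt=\tfrac\gamma2\delta^T\Sigma\delta+O(r^{2+c_0}).\]

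Take a union bound over $s$, over $J$, and over an $n^{-3}$-net of each ball. For a given $s$ there are at most $e^{Cs\ln n}$ points. W.h.p.\ $\max|x_{ij}|\le C\sqrt{\ln n}$, and then $\bar Y$ is $Cn\ln n$-Lipschitz on each ball, so the net error is negligible. Since $r\le Cn^{-c_0/2}\ln n$, (i) follows.

On the sphere $\|\delta\|=r_s$, (ii) follows from (i) and $\|S_J\|=o(r_s)$. Convexity extends it outside the sphere.

For (iii), let $h^2$ be the bound in (i), and let $u$ be a unit vector supported in $J$. Then
\[-hg^Tu\le L(\beta_0+\delta+hu)-L(\beta_0+\delta)\le h(\gamma\Sigma\delta-S)^Tu+Ch^2.\]
Divide by $h$ and maximize over $u$. $\Box$

\medskip
Let $W_i=x_{i(2)}-\Sigma_{21}\Sigma_{11}^{-1}x_{i(1)}$. These vectors are centered and uniformly sub-Gaussian, and their covariance $\Gamma$ has eigenvalues in $[\tau_1,\tau_2]$. For nonempty $B\subset\{k+1,\dots,p\}$ put
\[Z=\sum_i\omega_iW_i,\qquad\chi(B)=Z_B^T\Gamma_{BB}^{-1}Z_B,\qquad M=\max_{j>k}\chi(\{j\}).\]
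For $A\supset A_0$ with $|A|\le K_n$, Lemma 3.1(i),(ii) give
\[L_A=L(\beta_0)-\frac1{2\gamma}S_A^T\Sigma_{AA}^{-1}S_A+O(n^{-c}|A|/n)=m+O(n^{-c}).\]
By block inversion, the quadratic forms for $A_0\cup B$ and $A_0$ differ by $\hat\sigma^2\chi(B)/n$. In particular $\chi(B)\le C|B|\ln n$. Taking logarithms and using (3.1), we obtain w.h.p., uniformly over $|B|\le K_n-k$,
\[2\kappa\{\IC(A_0)-\IC(A_0\cup B)\}=\chi(B)-2\kappa\ell_n|B|+O(n^{-c}|B|).\tag{3.2}\]
For one fixed $B$, the factor $\sigma^2/(2\gamma)$ in the drop of the loss is classical \cite{SH}.

\head{Lemma 3.2} Condition on errors satisfying (3.1), and let $y=y_n\asymp\ln n$.

(i) For large $n$ and $|B|=s\le K_n$, $P(\chi(B)>2sy)\le(Cy)^se^{-sy}$.

(ii) $P(M\le2y)-\exp(-pe^{-y}/\sqrt{\pi y})\to0$, uniformly over such errors.

\head{Proof.} (i) For a unit vector $u$, the variable $\xi=u^T\Gamma_{BB}^{-1/2}W_{iB}$ is centered and sub-Gaussian with variance one. Thus $\ln Ee^{v\xi}\le v^2/2+C|v|^{2+c_0}$ for all $v$. With $h=\sqrt{2sy}$, (3.1) gives
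\[\ln E\exp(hu^T\Gamma_{BB}^{-1/2}Z_B)\le h^2/2+Ch^2(h/\sqrt n)^{c_0}\le sy+s .\]
The unit sphere has a $(1/y)$-net of at most $(3y)^s$ points. If $\chi(B)>h^2$, some point $u$ of the net has $u^T\Gamma_{BB}^{-1/2}Z_B>(1-1/y)h$. Markov's inequality gives the bound $(3y)^se^{-sy+3s}$.

(ii) We use Proposition 2.1 of Chernozhukov, Chetverikov and Kato \cite{CCK}. Let $X_i\in\mathbb R^d$ be independent and centered, and suppose that for all $i,j$ and $l=1,2$,
\[\frac1n\sum_iEX_{ij}^2\ge\tau_1,\qquad\frac1n\sum_iE|X_{ij}|^{2+l}\le B_n^l,\qquad Ee^{|X_{ij}|/B_n}\le2 .\]
Then on rectangles, the law of $n^{-1/2}\sum X_i$ is within $C\{B_n^2\ln^7(dn)/n\}^{1/6}$ of the centered Gaussian law with the same covariance. Take $X_i=\sqrt n\,\omega_iW_i$, $d=p-k$ and $B_n=C\sqrt n\max|\omega_i|\le Cn^{1/2-c}$. We may therefore assume $Z\sim N(0,\Gamma)$.

Pass to a subsequence along which $dP(\chi_1^2>2y)\sim de^{-y}/\sqrt{\pi y}$ has a limit. If the limit is $0$, a union bound suffices. If it is $\infty$, discard coordinates to reduce to an arbitrarily large finite limit. So let the limit be positive and finite, in which case $e^y=d^{1+o(1)}$.

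The correlations $r_{ij}$ of $Z$ satisfy $|r_{ij}|\le1-c$ for $i\ne j$ and $\sum_jr_{ij}^2\le C$. The two-sided normal comparison lemma \cite[Section 11.1]{LLR} states that then
\[|P(M\le2y)-P(\chi_1^2\le2y)^d|\le C\sum_{i<j}|r_{ij}|\exp\{-2y/(1+|r_{ij}|)\}.\]
Pairs with $|r_{ij}|\le1/4$ contribute at most $Cd^{3/2}d^{-8/5+o(1)}$. There are $O(d)$ other pairs, and each contributes at most $d^{-2/(2-c)+o(1)}$. Both totals tend to zero. $\Box$

\head{The proof of Theorem 2.1:} Let $b=\kappa\ell_n$ and $\epsilon_n=1/\ln n$. Passing to a subsequence, assume $\mu_n\to\mu\in[0,\infty]$.

If $A\not\supset A_0$, every vector supported in $A$ is at distance at least $\min_{j\le k}|\beta_{0j}|$ from $\beta_0$. Lemma 3.1(ii) with $J=A\cup A_0$ gives $n\ln(L_A/L_{A_0})\ge c\ln^2n>k\ell_n$. So w.h.p.\ all such models have $\IC(A)>\IC(A_0)$.

By Lemma 3.2(ii), both probabilities $P(M\le2(b\pm\epsilon_n))$ tend to $e^{-\mu}$. If $M>2(b+\epsilon_n)$, then by (3.2) some model with one extra covariate beats $A_0$. Hence $\limsup P(\hat A=A_0)\le e^{-\mu}$, which settles the case $\mu=\infty$.

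Now let $\mu<\infty$, so that $p\le e^b\ln n$ for large $n$. By (3.2) it suffices to show that w.h.p.
\[M\le2(b-\epsilon_n)\quad\Longrightarrow\quad\chi(B)\le(2b-\epsilon_n)|B|\ \text{ for all }|B|\le K_n.\tag{3.3}\]

For sets of size $s>\ln^3n$, apply Lemma 3.2(i) with $y=b-1$. The total failure probability is at most
\[\sum_{s>\ln^3n}\binom ps(Cb)^se^{-s(b-1)}\le\sum_{s>\ln^3n}\Big(\frac{C\ln^2n}s\Big)^s\longrightarrow0 .\]

For smaller sets, join $i$ and $j$ by an edge when $|\Gamma_{ij}|>(\ln n)^{-6}$. Since $\sum_j\Gamma_{ij}^2\le\tau_2^2$, all degrees are at most $\Delta_n=C\ln^{12}n$. A connected set of $l$ vertices is covered by a walk of $2l-2$ steps, so there are at most $p\Delta_n^{2l}$ such sets. By Lemma 3.2(i) with $y=3b/4$, the probability that some connected $B$ with $2\le|B|\le K_n$ has $\chi(B)>\frac32b|B|$ is at most
\[p\sum_{l\ge2}(Cb\Delta_n^2e^{-3b/4})^l\le e^{-b/2+o(b)}\longrightarrow0 .\]

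Exclude this event, assume $M\le2(b-\epsilon_n)$, and let $|B|\le\ln^3n$. Every connected component $B'$ of $B$ then satisfies $\chi(B')\le2(b-\epsilon_n)|B'|$. The matrix $\Gamma_{BB}$ differs from its block diagonal part by at most $(\ln n)^{-3}$ in operator norm. Therefore
\[\chi(B)\le\{1+C(\ln n)^{-3}\}\,2(b-\epsilon_n)|B|\le(2b-\epsilon_n)|B|,\]
which proves (3.3). $\Box$

\head{The proof of Theorem 2.2:} We test the loss against the uniform laws on its sublevel sets. For $y>0$ write $\{\rho\le y\}=[t_-(y),t_+(y)]$, and let $2z$ be the length of this interval. The map $y\mapsto z$ is a concave increasing bijection of $(0,\infty)$, so its inverse $y(z)$ is convex. Put
\[R(z)=\frac12\int_{t_-}^{t_+}\rho=\int_0^zy(v)\,dv,\qquad
H(z)=\frac12\int_{t_-}^{t_+}\varphi^2=\frac12\int_0^{y(z)}\{\varphi(t_+(v))-\varphi(t_-(v))\}\,dv .\]
The functions $R$, $R'$ and $H$ are positive and locally Lipschitz on $(0,\infty)$.

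The uniform law on $[t_-,t_+]$ has $E\varphi=0$, $m=R/z$ and $\sigma^2=H/z$. For all but countably many $z$, $\varphi$ is continuous at $t_\pm$. For those $z$,
\[\gamma(z)=\frac{\varphi(t_+)-\varphi(t_-)}{2z},\qquad\kappa(z)=\frac{\gamma(z)R}{H},\qquad H'=z\gamma(z)R''.\tag{3.4}\]

Convolve this law with an even smooth kernel supported in $[-\eta,\eta]$, and shift it by at most $\eta$ to restore $E\varphi=0$. For small $\eta$ the result belongs to $\mathcal U$ and has a smooth density with compact support. Its values of $\gamma,m,\sigma^2$ converge to those above as $\eta\to0$. Hence $\kappa(z)\ge\kappa_{\mathcal U}(\rho)$ for almost every $z$.

\medskip\noindent{\it The bound in (1).} Use the time variable $t=\ln z\in\mathbb R$, denote $d/dt$ by a dot, and set
\[u=\frac{zR'}R,\qquad w=\frac{z^2R''}R\ge0,\qquad V=\frac{z^3H}{R^2}.\]
Since $\int_{t_-}^{t_+}|\varphi|=2R'$, the Cauchy--Schwarz inequality gives $R'^2\le zH$. Thus $V\ge u^2\ge1$. By (3.4), almost everywhere
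\[\dot u=u-u^2+w,\qquad\frac{d}{dt}\ln V=3-2u+\kappa(z)w.\tag{3.5}\]
For a constant $\kappa_0\le\kappa_{\mathcal U}(\rho)$, let $\Lambda=\ln V-\kappa_0u$. Then
\[\dot\Lambda=\{\kappa_0u^2-(2+\kappa_0)u+3\}+\{\kappa(z)-\kappa_0\}w,\tag{3.6}\]
and the last term is nonnegative. The quadratic in $u$ has discriminant $\kappa_0^2-8\kappa_0+4$, whose roots are $4\pm2\sqrt3$.

Write $\kappa_*=4-2\sqrt3$. If $\kappa_{\mathcal U}(\rho)>\kappa_*$, we can take $\kappa_0\in(\kappa_*,1)$, and then $\dot\Lambda\ge c(1+u^2)$. Consequently $\Lambda\le-1$ on a half-line $(-\infty,t_0]$. There $|\Lambda|\le u$, because $V\ge1$, and so
\[\frac d{dt}\frac1{|\Lambda|}=\frac{\dot\Lambda}{\Lambda^2}\ge c.\]
A function with values in $(0,1]$ cannot satisfy this on a half-line. Hence $\kappa_{\mathcal U}(\rho)\le\kappa_*$.

\medskip\noindent{\it Equality in (1).} Theorem 2.3(1), proved below, gives the value $\kappa_*$ at $q=q_*$. Conversely, let $\rho$ be even with $\kappa_{\mathcal U}(\rho)=\kappa_*$. Now $\gamma(z)=R''/z$, so $\kappa(z)=w/V$. From (3.5) and $u\le\sqrt V$,
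\[\frac d{dt}V^{-1/2}\le1-\tfrac12\kappa_*^2\sqrt V .\]
If $\sqrt V$ ever exceeded $4/\kappa_*^2$, then $V^{-1/2}$ would decrease at rate at least one from that time on and would reach zero. This is impossible, so $V$ and $u$ are bounded.

Take $\kappa_0=\kappa_*$ and $u_*=\frac12+1/\kappa_*=1+q_*$. Then (3.6) becomes
\[\dot\Lambda=\kappa_*(u-u_*)^2+\kappa(z)(w-\kappa_*V).\]
Since $\Lambda$ is bounded, the nonnegative functions $(u-u_*)^2$ and $w-\kappa_*V$ are integrable over $\mathbb R$. Together with $\dot u\ge-C$, this forces $u\to u_*$ as $t\to\pm\infty$. As $\Lambda$ is monotone, $V$ then has limits $V_\pm$.

Integrate the first equation of (3.5) over $[t,t+1]$ and let $t\to\pm\infty$. This gives $\kappa_*V_\pm=u_*^2-u_*$. So $\Lambda$ has equal limits at both ends and is constant. It follows that $u\equiv u_*$, that $R$ is a multiple of $z^{1+q_*}$, and that $\rho$ is a multiple of $|\cdot|^{q_*}$.

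\medskip\noindent{\it Part (2).} Convexity of $y(z)$ gives $R\le zy/2$, so $\kappa(z)\le\frac12\,z\gamma(z)/(H/y)$. If $\varphi$ is bounded, both $z\gamma(z)$ and $H/y$ tend to $\frac12\{\varphi(\infty)-\varphi(-\infty)\}$ as $z\to\infty$.

\medskip\noindent{\it Part (3).} Multiples of $t^2$ have $\kappa\equiv1/2$. Conversely, let $\rho$ be even with $\kappa_{\mathcal S}(\rho)\ge1/2$. Let $z_1,z_2>0$ be points where $\varphi$ is differentiable. Place narrow smooth bumps symmetrically at $\pm z_1$ and $\pm z_2$, with total weights $\pi_1+\pi_2=1$. Add a vanishing multiple of a fixed smooth member of $\mathcal U$ to ensure $\gamma>0$. In the limit,
\[2\sum_i\pi_i\varphi'(z_i)\sum_i\pi_i\rho(z_i)\ge\sum_i\pi_i\varphi^2(z_i).\tag{3.7}\]

With $\pi_1=1$ this says $2\rho\varphi'\ge\varphi^2$ almost everywhere. The increments of the monotone function $\ln\varphi$ are at least the integrals of $\varphi'/\varphi$. Hence $\psi=\varphi^2/(2\rho)$ is nondecreasing on $(0,\infty)$.

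Since $(\sqrt{2\rho})'=\sqrt\psi$, we get $\varphi(z)=\sqrt{2\rho(z)\psi(z)}\le z\psi(z)$. As $\int_0^z\varphi'\le\varphi(z)$, we can let $z_1\to0$ in such a way that $\limsup\varphi'(z_1)\le\psi(0+)$. Meanwhile $\rho(z_1)$ and $\varphi(z_1)$ tend to zero. Take this limit in (3.7), divide by $\pi_2$, and let $\pi_2\to0$. The result is $\psi(0+)\ge\psi(z_2)$. So $\psi$ is constant and $\rho$ is quadratic. $\Box$

\head{The proof of Theorem 2.3:} The losses in (1) and (2) are even, so every $F\in\mathcal U$ is symmetric about zero. By Khinchine's representation, $F$ is the uniform law on $[-\Xi,\Xi]$ mixed over a random $\Xi>0$. For $t>0$,
\[G(t)=E\,\frac{\rho(\Xi+t)-\rho(\Xi-t)}{2\Xi},\]
and the integrand is nonnegative. Fatou's lemma gives $\gamma\ge E\gamma(\Xi)$, where $\gamma(z)=\varphi(z)/z$.

For these losses $\gamma(z)$ is nonincreasing, while $m(z)=R/z$ is nondecreasing. With $\sigma^2(z)=H/z$, Chebyshev's association inequality gives
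\[\gamma m\ge E\gamma(\Xi)\,Em(\Xi)\ge E\{\gamma(\Xi)m(\Xi)\}=E\{\kappa(\Xi)\sigma^2(\Xi)\}\ge\sigma^2\inf_z\kappa(z).\]
The function $\kappa(z)$ is continuous here, so $\kappa_{\mathcal U}=\inf_z\kappa(z)$. (The uniform law plays the same role in the bound of Hodges and Lehmann \cite{HL} for the sign test.)

(1) Here $\gamma(z)=qz^{q-2}$, $m(z)=z^q/(q+1)$ and $\sigma^2(z)=q^2z^{2q-2}/(2q-1)$. Thus $\kappa(z)$ equals the stated value for every $z$.

(2) Let $h$ be the cutoff. For $z\le h$, $\kappa(z)=1/2$. For $v=h/z<1$ we have $\gamma(z)=v$, $m(z)=z^2v(3-3v+v^2)/6$ and $\sigma^2(z)=z^2v^2(3-2v)/3$. Hence
\[\kappa(z)=\frac{3+(3-2v)^2}{8(3-2v)}\ge\frac{\sqrt3}4,\]
with equality at $z=(1+1/\sqrt3)h$.

(3) By reflection, assume $\alpha\ge1/2$. We have $F(0)=\alpha$, $\gamma=F'(0)$, $\sigma^2=\alpha(1-\alpha)$ and $m=\alpha E\varepsilon^++(1-\alpha)E(-\varepsilon)^+$.

Suppose a mode lies in $(-\infty,0]$. Then the density is at most $\gamma$ on $(0,\infty)$, so $E\varepsilon^+\ge(1-\alpha)^2/(2\gamma)$ and $\kappa\ge(1-\alpha)/2$. If a mode is positive, the mirror argument gives $\kappa\ge\alpha/2$. If $F\in\mathcal U$, its center is a mode and is nonpositive. Then also $E(-\varepsilon)^+\ge E\varepsilon^+$, so $m\ge E\varepsilon^+$ and $\kappa\ge(1-\alpha)/(2\alpha)$.

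For sharpness, mix a uniform law with a narrow uniform spike, and shift the $\alpha$-quantile to zero. The spike is taken narrow enough that this quantile lies outside it, so $(B_2)$ holds.

In the symmetric case use $[-1,1]$ and a central spike whose mass increases to $2\alpha-1$ (no spike if $\alpha=1/2$). Then $\gamma\to1-\alpha$ and $m\to(1-\alpha)/2$. In the general case use $[0,1]$ and a spike at the left end whose mass increases to $\alpha$. Then $\gamma\to1-\alpha$ and $m\to\alpha(1-\alpha)/2$. $\Box$

\head{The proof of Theorem 2.4:} We first control the initial estimator by rotational invariance, a device used for M-estimators in \cite{EK}. The vector
\[\Sigma^{1/2}(\tilde\beta-\beta_0)-\gamma^{-1}\Sigma^{-1/2}S\]
has a spherically symmetric law. By Lemma 3.1(ii),(iii) with $g=0$, its norm is w.h.p.\ at most $Cn^{-c}\sqrt{p/n}$. Concentration of linear forms on the sphere gives, w.h.p.,
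\[\|\tilde\beta-\beta_0-\gamma^{-1}\Sigma^{-1}S\|_\infty\le n^{-1/2-c},\qquad\|\tilde\beta-\beta_0\|_\infty\le C\sqrt{\ln n/n}.\tag{3.8}\]
Thus $\sqrt n\tilde\beta_{(2)}/\hat\sigma$ is within $n^{-c}$ of $T:=\gamma^{-1}\Gamma^{-1}Z$ in each coordinate. Here $Z\sim N(0,\Gamma)$ exactly, given the errors.

Optimality in (1.1) provides a vector $g$ with $-g\in\partial L(\hat\beta_\lambda)$ such that
\[|g_j|\le p'_\lambda(|\tilde\beta_j|),\qquad g_j=p'_\lambda(|\tilde\beta_j|)\operatorname{sgn}\hat\beta_{\lambda j}\ \text{ if }\hat\beta_{\lambda j}\ne0.\tag{3.9}\]
If the weights vanish on $A_0$, then $L(\hat\beta_\lambda)\le L(\beta_0)$. By Lemma 3.1(ii), part (iii) then applies to every $J\supset A_0\cup\supp\hat\beta_\lambda$.

\medskip\noindent{\it Part (1).} Let $\lambda\le\lambda_0=\frac12\min_{j\le k}|\beta_{0j}|$ and $A_\lambda=\{j:|\tilde\beta_j|\ge\lambda\}\supset A_0$. Lemma 3.1(iii) gives $\|g\|\le Cr_p<1$. By (3.9), $\hat\beta_\lambda$ vanishes off $A_\lambda$, so $\BIC(\lambda)\le\IC(A_\lambda)$. Moreover $A_{\lambda_0}=A_0$, and $\BIC(\lambda)\ge\IC(\supp\hat\beta_\lambda)$ for every $\lambda$. By (3.2) and (3.3), the true model is selected w.h.p.\ on the event $M\le2(b-\epsilon_n)$.

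If $M>2(b+\epsilon_n)$, take $\lambda=\max_{j>k}|\tilde\beta_j|$. By spherical symmetry, the maximum is almost surely attained at a single $j$. By (3.8), $Z_j^2\ge M-n^{-c}$. Now (3.2) gives $\BIC(\lambda)<\IC(A_0)$, so the true model is not selected. Lemma 3.2(ii) completes the proof of (1).

\medskip\noindent{\it Part (2).} Consider first any $\lambda$ with $\supp\hat\beta_\lambda=A_0$. If $\|\hat\beta_\lambda-\beta_0\|\ge r_k$, Lemma 3.1(ii) and $DF_\lambda\ge0$ give $\BIC(\lambda)>\IC(A_0)$. Otherwise Lemma 3.1(iii) and (3.9) show that the weights on $A_0$ are $O(r_k)$. Since $p'_\lambda$ is 1-Lipschitz, (3.8) then gives $d_j=O(r_k)$, and so $DF_\lambda\ge k-Cr_k$. In both cases
\[\BIC(\lambda)\ge\IC(A_0)-Cn^{-1/2}\ln^2n .\tag{3.10}\]

We shall beat this value just after the first false covariate enters. Put
\[U_j^\pm=\frac{(a-1)Z_j\pm T_j}a,\qquad v_1=\frac{a-1+1/\gamma}a,\qquad
v^2=\frac1{a^2}\Big\{(a-1)^2+\frac{2(a-1)}\gamma+\frac{1+\zeta^2}{\gamma^2(1-\zeta^2)}\Big\}.\]
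Then $v\ge v_1>1$. For this design $\Gamma_{jj}=1-\zeta^{2(j-k)}$, and $(\Gamma^{-1})_{jj}\le(1+\zeta^2)/(1-\zeta^2)$ with equality for $k<j<p$. Hence $\operatorname{var}U_j^+\le v^2$ and $\operatorname{var}U_j^-\le v^2-c$. Uniformly over $\ln p<j<p$, we have $\operatorname{var}U_j^+\to v^2$ and $\operatorname{cov}(Z_j,U_j^+)\to v_1$.

Let $t_p=\sqrt{2\ln p}$, $U_*=\max_j|U_j^+|=|U_{j_*}^+|$ and $N=\{j:|U_j^+|\ge U_*-2\}$. W.h.p.,
\[\begin{gathered}
U_*=(v+o(1))t_p,\qquad\max_j\max(|Z_j|,|U_j^-|)\le(v-c)t_p,\\
|N|=n^{o(1)},\qquad\min_{j\in N}|Z_j|\ge(v_1/v-o(1))t_p .
\end{gathered}\tag{3.11}\]
The lower bound on $U_*$ is the Gaussian case of Lemma 3.2(ii), applied to $(U_j^+)_{p/2<j<p}$, whose covariance has eigenvalues bounded away from $0$ and $\infty$. The upper bounds on the maxima and on $|N|$ follow from first moments.

For the last claim in (3.11), regress $Z_j$ on $U_j^+$. The residual is independent of $U_j^+$ and has variance at most one. For fixed small $\epsilon>0$, the probability that some $j$ has both $|U_j^+|\ge(1-\epsilon^2/4)vt_p$ and a residual of size above $\epsilon t_p$ is at most $4p^{-\epsilon^2/2}$. The indices $j\le\ln p$ and $j=p$ lie outside $N$ w.h.p. This proves (3.11).

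Let $\eta=n^{-c}$ with $c$ sufficiently small. Take $t=U_*-\sqrt\eta$ and $\lambda=\hat\sigma t/\sqrt n$. The weights on $A_0$ vanish. By (3.8), the other weights multiplied by $\sqrt n/\hat\sigma$ are within $\eta$ of $w_j=p'_t(|T_j|)$. The excess $e_j=|Z_j|-w_j$ equals
\[\max\Big\{|Z_j|-t,\ \min\Big(|Z_j|,\ \frac a{a-1}\big(\max(|U_j^+|,|U_j^-|)-t\big)\Big)\Big\}.\]
By (3.11), $e_j\le2\sqrt\eta$ for all $j$, $e_j\le-1$ for $j\notin N$, and $e_{j_*}\ge\sqrt\eta$.

Put $\theta=\gamma\sqrt n\,\hat\beta_{\lambda(2)}/\hat\sigma$, $\bar g=\sqrt n\,g_{(2)}/\hat\sigma$ and $B=\supp\theta$. Apply Lemma 3.1(iii) with $J=A_0\cup B\cup\{j_*\}$, and subtract $\Sigma_{21}\Sigma_{11}^{-1}$ times the first block from the second. As $g_{(1)}=0$, this yields
\[\|(Z-\Gamma\theta-\bar g)_{B\cup\{j_*\}}\|\le\eta\sqrt{|B|+1}.\tag{3.12}\]
Taking the inner product with $\theta$ and using (3.9),
\[\tau_1\|\theta\|^2\le\sum_je_j|\theta_j|+2\eta\sqrt{|B|+1}\,\|\theta\|,\qquad\text{so}\qquad\|\theta\|^2\le C\eta|N|+C\eta^2(|B|+1).\]
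Each $j\in B\setminus N$ has $|Z_j-\bar g_j|\ge1-\eta$. Hence (3.12) gives $|B\setminus N|\le C\eta|N|+C\eta^2|B\setminus N|$. Since $\eta|N|\to0$, we conclude that $B\subset N$ and $\|\theta\|\to0$. The coordinate $j_*$ of (3.12) then gives $\|\theta\|\ge c\sqrt\eta$.

Compare the objective (1.1) at $\hat\beta_\lambda$ and at the oracle fit. With (3.11), this gives
\[n\ln\frac{L_{A_0}}{L(\hat\beta_\lambda)}\ge\frac{\hat\sigma^2}{\gamma L_{A_0}}\sum_{j\in B}(w_j-\eta)|\theta_j|\ge(1-o(1))\frac{v_1t_p}{\kappa v}\|\theta\|_1 .\]
For positive definite $Q$ we have $(Q^{-1})_{jj}\ge1/Q_{jj}$. So the $j$th diagonal entry of the matrix in (2.1) is at most $D_{jj}/(D_{jj}+d_j)$. For $j\in B$ we have $|\hat\beta_{\lambda j}|<\lambda$, and thus $d_j=\gamma t/|\theta_j|$. Since $\max_j|D_{jj}-1|\to0$ in probability,
\[DF_\lambda\le k+(1+o(1))\frac{\|\theta\|_1}{\gamma vt_p}.\]
Finally, $\kappa_a=\kappa/(2\gamma v_1)$. The last two bounds therefore give, w.h.p.,
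\[\BIC(\lambda)-\IC(A_0)\le\frac{\|\theta\|_1}{\gamma vt_p}\Big\{\ln n-\frac{\ln p}{\kappa_a}+o(\ln n)\Big\}\le-\sqrt\eta .\]
As $\sqrt\eta\gg n^{-1/2}\ln^2n$, comparison with (3.10) proves (2). $\Box$

\section*{\normalsize\bf 4\quad Numerical results}

We evaluate the exponents for the simulation models of \cite{WZ}. These use $\rho(t)=|t|$, SCAD with $a=3.7$, Gaussian covariates with $\zeta=0.5$, four nonzero coefficients and $p_n=[2\sqrt n]$. Table 1 is computed from the formulas of Section 2 and involves no Monte Carlo experiment.

\begin{table}[ht]\centering\small
\caption{Exponents for the LAD loss ($\sigma^2=1$).}
\begin{tabular}{lcccc}\hline
Error law&$\gamma$&$m$&$\kappa$&$\kappa_{3.7}$\\\hline
$N(0,1)$&0.798&0.798&$2/\pi\approx0.637$&0.373\\
$t_5$&0.759&0.949&$64/(9\pi^2)\approx0.721$&0.437\\
$0.9N(0,1)+0.1N(0,9)$&0.745&0.957&$56/(25\pi)\approx0.713$&0.438\\\hline
\end{tabular}
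\end{table}

In all three rows $\kappa_{3.7}<1/2<\kappa$. By Theorem 2.1, BIC on unpenalized fits is consistent in these models. By Theorem 2.4(2), minimizing (1.2) over all $\lambda$ with the degrees of freedom (2.1) selects the true model with probability tending to zero. Both conclusions are asymptotic, and we do not use them to assess the tables of \cite{WZ}, where $n\le700$.

{\footnotesize
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{Huber} Huber, P., Robust estimation of a location parameter, The Annals of Mathematical Statistics, \textbf{35}, 73--101, 1964.
\bibitem{WZ} Wang, K., Zhu, Y., M-estimation in high-dimensional linear model, arXiv preprint, March 2018.
\bibitem{ZL} Zou, H., Li, R., One-step sparse estimates in nonconcave penalized likelihood models, The Annals of Statistics, \textbf{36}, 1509--1533, 2008.
\bibitem{Machado} Machado, J., Robust model selection and M-estimation, Econometric Theory, \textbf{9}, 478--493, 1993.
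\bibitem{WLT} Wang, H., Li, R., Tsai, C., Tuning parameter selectors for the smoothly clipped absolute deviation method, Biometrika, \textbf{94}, 553--568, 2007.
\bibitem{FG} Foster, D., George, E., The risk inflation criterion for multiple regression, The Annals of Statistics, \textbf{22}, 1947--1975, 1994.
\bibitem{CC} Chen, J., Chen, Z., Extended Bayesian information criteria for model selection with large model spaces, Biometrika, \textbf{95}, 759--771, 2008.
\bibitem{WLL} Wang, H., Li, B., Leng, C., Shrinkage tuning parameter selection with a diverging number of parameters, Journal of the Royal Statistical Society B, \textbf{71}, 671--683, 2009.
\bibitem{FT} Fan, Y., Tang, C., Tuning parameter selection in high dimensional penalized likelihood, Journal of the Royal Statistical Society B, \textbf{75}, 531--552, 2013.
\bibitem{WKL} Wang, L., Kim, Y., Li, R., Calibrating nonconvex penalized regression in ultra-high dimension, The Annals of Statistics, \textbf{41}, 2505--2536, 2013.
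\bibitem{LNP} Lee, E., Noh, H., Park, B., Model selection via Bayesian information criterion for quantile regression models, Journal of the American Statistical Association, \textbf{109}, 216--229, 2014.
\bibitem{KJ} Kim, Y., Jeon, J., Consistent model selection criteria for quadratically supported risks, The Annals of Statistics, \textbf{44}, 2467--2496, 2016.
\bibitem{FL} Fan, J., Li, R., Variable selection via nonconcave penalized likelihood and its oracle properties, Journal of the American Statistical Association, \textbf{96}, 1348--1360, 2001.
\bibitem{BRW} Bai, Z., Rao, C., Wu, Y., M-estimation of multivariate linear regression parameters under a convex discrepancy function, Statistica Sinica, \textbf{2}, 237--254, 1992.
\bibitem{SH} Schrader, R., Hettmansperger, T., Robust analysis of variance based upon a likelihood ratio criterion, Biometrika, \textbf{67}, 93--101, 1980.
\bibitem{CCK} Chernozhukov, V., Chetverikov, D., Kato, K., Central limit theorems and bootstrap in high dimensions, The Annals of Probability, \textbf{45}, 2309--2352, 2017.
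\bibitem{LLR} Leadbetter, M., Lindgren, G., Rootz\'en, H., Extremes and Related Properties of Random Sequences and Processes, Springer, 1983.
\bibitem{HL} Hodges, J., Lehmann, E., The efficiency of some nonparametric competitors of the $t$-test, The Annals of Mathematical Statistics, \textbf{27}, 324--335, 1956.
\bibitem{EK} El Karoui, N., Bean, D., Bickel, P., Lim, C., Yu, B., On robust regression with high-dimensional predictors, Proceedings of the National Academy of Sciences, \textbf{110}, 14557--14562, 2013.
\end{thebibliography}}
\end{document}
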